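# In-context Gradient Descent in One Layer: Head Counts and Analyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can take a gradient step on a neural network during its forward pass. The construction of Wang, Jiang and Li uses two transformer layers for a 2-layer network and $O(n^2)$ layers for an $n$-layer network. We determine when one layer is enough.

We consider networks of fixed depth, width $K$ and input dimension $d$, with bounded weights in mean-field scaling. The activation is non-affine, the loss depends on the prediction, and both have locally Lipschitz derivatives. We ask for worst-case gradient error $\epsilon$ at every context length. For 2-layer networks, one layer with $\mathrm{poly}(K,d,1/\epsilon)$ heads suffices for every weight bound **if and only if the loss is real analytic** in the prediction, uniformly in the label. For deeper networks, it suffices if and only if the activation is analytic as well.

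For 2-layer networks, and for deeper ones with analytic activation, we also bound the logarithm of the head count from both sides by polynomial approximation degrees of the loss derivative. For example, with a large enough weight bound and $K=d\approx\epsilon^{-4}$, the Huber loss takes $\exp(\Theta(1/\epsilon))$ heads in one layer and polynomially many in two. The upper bounds use a Lipschitz attention activation with the general decay condition. The lower bounds allow any continuous attention activation, unbounded transformer weights and an arbitrary readout.

## 1. Introduction

In-context learning is the ability of a trained sequence model to learn from the examples in its prompt. One explanation is that the forward pass runs gradient descent on an internal model. For linear models, one attention layer can take one step (von Oswald et al., 2023; Bai et al., 2023). For neural networks, the known constructions spend separate layers on the prediction and on the gradient. Wang et al. (2024) use two layers for a 2-layer network, and $O(n^2)$ layers with $O(nK^2\epsilon^{-2})$ heads for an $n$-layer network of width $K$.

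This paper asks how far the number of layers can be reduced while the number of heads stays polynomial in the width, the input dimension and $1/\epsilon$. Throughout, the network has fixed depth and bounded weights in mean-field scaling. The error is measured in the worst case, and Assumptions 3.1 and 3.2 are in force.

In Section 3, we bound the number of heads that one layer needs. Its logarithm is governed by the degree needed to approximate the loss derivative by a polynomial. This leads to an exact characterization of the models that one layer handles with polynomially many heads.

In Section 4, we evaluate the bounds for the Huber loss, the logistic loss and smooth losses. In Section 5, we show that a second layer removes the analyticity requirement on the loss.

Our contributions are the following.

- For an analytic activation and an analytic loss, one attention layer with polynomially many heads takes a gradient step on a network of any fixed depth. The exponent of the polynomial depends on the model, its depth and the weight bound.
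- Analyticity of the loss is necessary for this. From depth three on, so is analyticity of the activation. Infinite differentiability does not suffice.
- For 2-layer networks, and for deeper ones with analytic activation, we give quantitative bounds. For a large enough weight bound and large enough $K,d$, they determine the logarithm of the head count for the Huber loss, and the polynomial exponent for the logistic loss, up to constant factors.
- For the same networks, the least number of layers with polynomially many heads is exactly one if the loss is analytic and exactly two otherwise.

### 1.1. Related Work

**In-context gradient descent.** Bai et al. (2023) implement a step in one layer for generalized linear models and in two layers for 2-layer networks. We use their way of turning neurons into attention heads. Wang et al. (2024) treat deep networks and general attention activations. Wu et al. (2024) use $2n+4$ layers per step, some of which multiply elementwise. They also give a constant-depth softmax construction that rests on a universal approximation theorem. Our depth is independent of $n$ and comes with a polynomial size bound. Our exponent of $1/\epsilon$, however, is larger than the exponent 2 of Wang et al.

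**Lower bounds for one layer.** One-layer lower bounds are known for discrete tasks (Sanford et al., 2024; Kozachinskiy, 2024; Rajaraman et al., 2026) and for retrieval-type targets (Yu et al., 2025). Zweig & Bruna (2022) prove exponential width bounds for sum-pooling networks on a target with pairwise interactions. Our target is a plain average over the context. We restrict neither the precision nor the readout.

**Neural networks and approximation theorems.** Depth separations between two and three layers go back to Eldan & Shamir (2016) and to Daniely (2017), who used spherical harmonics on a product of two spheres. Recent work allows unrestricted weights on compact domains (Safran, 2026; arXiv:2612.41251). Safran et al. (2019) show that Lipschitz radial functions cannot always be approximated with width $\mathrm{poly}(d,1/\epsilon)$. Venturi et al. (2022) flatten deep networks by expanding polynomials of Fourier sums, at a cost exponential in a power of $1/\epsilon$. Our upper bound refines that strategy.

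The separations above concern selected hard functions, whereas we need a bound for every loss and every non-affine activation. Our rank argument is in the spirit of the pattern matrix method (Sherstov, 2011). Our characterization parallels the theorem that only analytic functions operate on Fourier algebras (Helson et al., 1959), although we do not use that theorem.

## 2. Preliminaries

### 2.1. Transformers

**Definition 2.1** (Transformer layer). An attention layer with $M$ heads and activation $\sigma$ maps tokens $\mathbf h_1,\dots,\mathbf h_{N+1}\in\mathbb R^D$ to
$$\mathbf h_i+\frac1{N+1}\sum_{\mu=1}^M\sum_{j=1}^{N+1}\sigma(\langle \mathbf Q_\mu\mathbf h_i,\mathbf K_\mu\mathbf h_j\rangle)\,\mathbf V_\mu\mathbf h_j .$$
A transformer layer is an attention layer followed by a residual MLP applied to each token.

### 2.2. Neural Networks

**Definition 2.2** ($n$-layer networks). For $n\ge2$, let
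$$\mathrm{pred}(w,x)=W^{(n)}r\big(W^{(n-1)}\cdots r(W^{(1)}x)\big)\in\mathbb R,\qquad x\in[-1,1]^d,$$
where every hidden layer has width $K$. For $B\ge1$, the set $\mathcal W_B$ consists of the parameters $w=(W^{(1)},\dots,W^{(n)})$ such that

- each row of $W^{(1)}$ has $\ell_1$ norm at most $B$, and
- each entry of the other matrices has absolute value at most $B/K$.

Put $R_1=B$ and $R_{i+1}=B\max_{|t|\le R_i}|r(t)|$. The preactivations of layer $i$ lie in $[-R_i,R_i]$, and the prediction lies in $[-R_n,R_n]$.

### 2.3. In-context Learning

A prompt contains examples $(x_j,y_j)_{j\le N}$ with $y_j\in[-1,1]$, and a query $x_{N+1}$ with $y_{N+1}=0$. As in Wang et al. (2024), the tokens are
$$\mathbf h_j=[x_j;\,y_j;\,w;\,\mathbf 0;\,1;\,\mathbb 1\{j\le N\}].$$
The empirical loss is $L_N(w)=\frac1N\sum_{j\le N}\ell(\mathrm{pred}(w,x_j),y_j)$. Fix a step size $\eta>0$.

**Definition 2.3** (Head count). A transformer is *$\epsilon$-accurate* at context length $N$ if, for every prompt and every $w\in\mathcal W_B$, the parameter block of its last output token is
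$$w-\eta(\nabla L_N(w)+e)\quad\text{with }\|e\|_\infty\le\epsilon .$$
Let $M_n(K,d,\epsilon)$ be the least $M\ge1$ such that, for each $N$, some one-layer transformer with $M$ heads is $\epsilon$-accurate. Its weights, embedding dimension and MLP size are unrestricted and may depend on $N$.

Using $\|e\|_2$ instead changes $\epsilon$ by a factor polynomial in $K$ and $d$. This does not affect Theorems 3 and 4.

### 2.4. Polynomial Approximation

For a compact interval $I$, let $\deg_\epsilon(g;I)$ be the least degree of a polynomial that is uniformly within $\epsilon$ of $g$ on $I$. For the loss, write
$$\deg_\epsilon(I)=\sup_{|y|\le1}\deg_\epsilon\big(\partial_1\ell(\cdot,y);I\big).$$

**Definition 2.4** (Analytic loss). The loss is *analytic* if every compact interval has a complex neighbourhood to which all the functions $\partial_1\ell(\cdot,y)$ extend holomorphically with a common bound.

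For $\ell=\varphi(t-y)$ or $\ell=\varphi(yt)$, this says that $\varphi$ is real analytic.

For $\rho>1$, let $E_\rho$ be the interior of the ellipse with foci at the ends of $I$ and semi-minor axis $|I|(\rho-\rho^{-1})/4$. We use three classical facts due to Bernstein (Trefethen, 2013, Ch. 8).

- **(B1)** If $g$ is holomorphic with $|g|\le A$ on $E_\rho$, its best error on $I$ in degree $q$ is at most $2A\rho^{-q}/(\rho-1)$.
- **(B2)** A polynomial of degree $q$ that is bounded by $A$ on $I$ is bounded by $A\rho^q$ on $E_\rho$.
- **(B3)** Suppose $|g|\le A$ on $I$ and the best error in each degree $q$ is at most $A\rho^{-q}$. Then $g$ extends holomorphically to $E_\rho$. On $E_{\rho'}$ with $\rho'<\rho$, it is bounded in terms of $A,\rho,\rho'$.

Thus the loss is analytic exactly when $\deg_\epsilon(I)=O(\log(1/\epsilon))$ for every $I$.

## 3. Gradient Descent with One Layer

**Assumption 3.1.** The derivatives $r'$ and $\partial_1\ell$ exist and are locally Lipschitz on $\mathbb R$ and $\mathbb R\times[-1,1]$ respectively. The activation $r$ is not affine, and $\partial_1\ell\not\equiv0$. We take $B$ large enough that $r$ is not affine on $[-B,B]$.

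**Assumption 3.2.** The attention activation $\sigma$ is Lipschitz. Some finite combination $\nu(t)=\sum_i\beta_i\sigma(\omega_it+b_i)$ is nonzero and satisfies $|\nu(t)|\le C(1+|t|)^{-\gamma}$ for some $\gamma>1$.

The second requirement is the general decay condition of Siegel & Xu (2020) and Wang et al. (2024). ReLU, softplus and the sigmoid satisfy Assumption 3.2.

Let $\Lambda\ge2$ bound $|\partial_1\ell|$, and its Lipschitz constant in each variable, on $[-R_n,R_n]\times[-1,1]$. Unless stated otherwise, the constants $c,C>0$ depend only on $r,\sigma,B,n$. In particular, they do not depend on the loss.

### 3.1. Gradient Descent on 2-layer Neural Networks

**Theorem 1** (Head count for 2-layer networks). *Under Assumptions 3.1 and 3.2, the following hold for all $K,d$ and $0<\epsilon\le c$.*

*(a)*
$$M_2(K,d,\epsilon)\le (Kd\Lambda/\epsilon)^C\exp\big(C\deg_{c\epsilon}([-R_2,R_2])\big).$$

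*(b) With $I=[-R_2/2,R_2/2]$,*
$$M_2(K,d,\epsilon)\ge\frac\epsilon\Lambda\exp\Big(c\min\big\{\deg_{C\epsilon}(I),\ d,\ K(\epsilon/\Lambda)^3\big\}\Big).\tag{1}$$

The lower bound has three steps.

1. In a long context the readout cannot help, so the gradient on a single example must be close to a linear combination of heads.
2. On a product of many small spheres, a bounded combination of few heads is almost orthogonal to a family of oscillating functions.
3. Varying $w$ turns these correlations into the Fourier transform of an approximation to $\partial_1\ell$. That approximation has almost no high frequencies, so it is close to a polynomial of low degree.

**Remark 3.3** (Scope of the lower bounds). All our lower bounds hold for every continuous $\sigma$, for softmax attention, and with any function in place of the MLP. They need only one context length $N\ge2(Md+2)^2$. For the attention of Definition 2.1, $N\ge2(D+2)^2$ also suffices. With polynomial embedding dimension, the obstruction therefore appears at polynomial context length.

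### 3.2. Gradient Descent on $n$-layer Neural Networks

**Theorem 2** (Head count for $n$-layer networks). *Under Assumptions 3.1 and 3.2, let $n\ge3$ and let $r$ be real analytic.*

*(a) The bound of Theorem 1(a) holds for $M_n$, with $R_n$ in place of $R_2$.*

*(b) For every $t_0\in\mathbb R$ there are $B_0$ and a nondegenerate interval $I$ centred at $t_0$ such that (1) holds for $M_n$ whenever $B\ge B_0$, $8\mid K$ and $0<\epsilon\le c$. Here the constants may also depend on $t_0$.*

Say that *one layer is efficient* if for every $B$ there is an exponent $a$ such that $M_n(K,d,\epsilon)\le(Kd/\epsilon)^a$ for all $K,d$ and $0<\epsilon\le1/2$.

**Theorem 3** (Characterization). *Under Assumptions 3.1 and 3.2:*

- *For $n=2$, one layer is efficient if and only if the loss is analytic.*
- *For $n\ge3$, one layer is efficient if and only if the loss and $r$ are both analytic.*

For example, one layer is efficient for tanh, softplus or GELU networks of any fixed depth, with the square or logistic loss.

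**Remark 3.4** (Projection and multiple steps). Wang et al. assume that an MLP projects the update onto a compact set $\mathcal W$. If $\mathcal W$ contains a neighbourhood of $\mathcal W_B$ and $\eta$ is small, the projection is inactive, and our lower bounds apply to their formulation.

Our one-layer construction updates $w$ in every token, changes nothing else, and leaves the MLP unused. So if an MLP projects onto some $\mathcal W\subseteq\mathcal W_B$, then $l$ layers perform $l$ inexact projected steps.

## 4. Classes of Loss Functions

In this section, either $n=2$, or $r$ is analytic and $B\ge B_0$ for $t_0=0$.

### 4.1. The Huber Loss

Here $\partial_1\ell(t,y)=\max\{-1,\min\{1,t-y\}\}$.

**Corollary 4.1.** *If $8\mid K$ and both $K$ and $d$ lie in $[\epsilon^{-4},e^{1/\epsilon}]$, then $M_n(K,d,\epsilon)=\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$.*

Clipping the residual of the square loss thus changes the head count from polynomial to exponential.

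### 4.2. The Logistic Loss

For $\beta\ge1$, let $\ell_\beta(t,y)=\beta^{-1}\log(1+e^{-\beta yt})$. Let $a(\beta)$ be the infimum of the exponents $a$ for which $M_n=O_\beta((Kd/\epsilon)^a)$.

**Corollary 4.2.** *We have $c\beta-1\le a(\beta)\le C\beta$.*

Hence no single exponent works for all analytic losses.

**Remark 4.3** (Some normalization is needed). Take $n=2$ and the loss $\ell_1$, but allow output weights of size $B$ rather than $B/K$. For large $K$ and $d\ge K^{1/4}$, one layer then needs $\exp(cK^{1/4})$ heads at a small constant accuracy. See Appendix C.

### 4.3. Smooth Losses

Let $r$ and $\ell$ be compactly supported $C^\infty$ functions satisfying Assumption 3.1. All their Barron norms are finite, so they meet the regularity assumption of Wang et al. They are not analytic. By Theorem 3, the two layers in Theorem 1 of that paper cannot be reduced to one with $\mathrm{poly}(K,d,1/\epsilon)$ heads.

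## 5. Gradient Descent with Two Layers

**Theorem 4** (Two layers suffice). *Under Assumptions 3.1 and 3.2, suppose that $n=2$ or that $r$ is analytic. There is $a=a(r,\ell,\sigma,B,n)$ such that, for all $K,d,N$ and $0<\epsilon\le1/2$, some two-layer transformer with at most $(Kd/\epsilon)^a$ heads per layer and no MLP units is $\epsilon$-accurate.*

Together with Theorem 3, this determines the optimal number of layers for these networks. It is one for analytic losses and two for all others.

## 6. Conclusion

For networks of fixed depth in mean-field scaling, analyticity decides whether one attention layer with polynomially many heads can take a gradient step. Two questions remain open. For $n\ge3$ and a non-analytic activation, we show that at least two layers are needed but do not determine the optimal number. For analytic models, we do not determine how the exponent grows with $n$.

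## A. Upper Bounds

Let
$$z=z(w,x,y)=\big(W^{(1)}x,\ x,\ y,\ KW^{(2)},\dots,KW^{(n)}\big).$$
Treat its coordinates as independent variables on a box $\mathcal Z$ of dimension $p$. The coordinates of $x$ and $y$ range over $[-1,1]$, and the others over $[-B,B]$. The forward and backward recursions define the prediction and its parameter derivatives on all of $\mathcal Z$, and the bounds $R_i$ remain valid there.

We use the Barron-type norm
$$\|F\|=\inf\Big\{\sum_j|c_j|(1+\|\omega_j\|_1)\ :\ F(z)=\sum_jc_je^{i\langle\omega_j,z\rangle}\text{ on }\mathcal Z\Big\},$$
where the sums are countable. It dominates $\|F\|_\infty$ and satisfies $\|FG\|\le\|F\|\,\|G\|$.

For $0<\tau\le1$, each coordinate has a smooth nonnegative partition of unity with $O(1/\tau)$ members, each supported within $\tau$ of a point of the coordinate's range. The members can be taken with $C^2$ norm $O(\tau^{-2})$. Fourier series and Cauchy–Schwarz then give each of them norm $O(\tau^{-2})$.

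The first lemma combines the sampling argument of Barron (1993) with the integral representation of Siegel & Xu (2020).

**Lemma A.1.** *Let $F$ be real with $\|F\|\le A$, where $A\ge2$, and let $0<\epsilon\le1/2$. Then $F$ is uniformly within $\epsilon$ of a sum of at most $p(A/\epsilon)^C$ terms $\alpha\,\sigma(\langle v,z\rangle+b)$.*

*Proof.* Take a representation of cost at most $2A$. Discarding the frequencies with $\|\omega_j\|_1>8A/\epsilon$ costs at most $\epsilon/4$. The real part of the remainder has the form $A'\,\mathbb E\cos(\langle\omega,z\rangle+\theta)$ with $A'\le2A$.

Each function $A'\cos(\langle\omega,z\rangle+\theta)$ here is $16A^2/\epsilon$-Lipschitz in the sup norm. Apply Hoeffding's inequality on a grid of $(CA^2/\epsilon^2)^p$ points. It yields an average of $Cp(A/\epsilon)^2\log(A/\epsilon)$ samples with uniform error at most $\epsilon/4$.

It remains to approximate each cosine within $\epsilon/(8A)$ on an interval of length $CA/\epsilon$. The function $\nu$ of Assumption 3.2 is integrable and nonzero, so $\hat\nu(a)\ne0$ for some $a\ne0$. Moreover,
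$$\hat\nu(a)e^{iat}=\int\nu(t-b)e^{iab}\,db.$$
For $|t|\le T$, truncating to $|b|\le T+C\delta^{-1/(\gamma-1)}$ costs at most $\delta$. The integrand is Lipschitz, so a Riemann sum with $\mathrm{poly}(T,1/\delta)$ terms costs another $\delta$. Rescale $t$ and take real parts. ∎

For $A\ge2$, call a real function $F$ on $\mathcal Z$ *$A$-tame* if for each integer $k\ge0$ there is a real $F_k$ with
$$\|F-F_k\|_\infty\le2^{-k},\qquad\|F_k\|\le A^{k+1}.$$

Substituting a single $F_k$ into a polynomial of degree $q$ would cost about $A^{kq}$. The next lemma makes the cost exponential in $k+q$ instead.

**Lemma A.2** (Composition). *Let $F$ be $A$-tame with values in $[-R,R]$. Let $g$ on $[-R,R]\times[-1,1]$ be bounded by $\Lambda\ge2$ and $\Lambda$-Lipschitz in $y$. Suppose that each $g(\cdot,y)$ is within $\epsilon\le1/2$ of a polynomial of degree $q$. Then some real $G$ satisfies*
$$\|G-g(F,y)\|_\infty\le3\epsilon,\qquad\|G\|\le(\Lambda/\epsilon)^Ce^{Cq},$$
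*where $C$ depends only on $A,R,B$.*

*Proof.* Put $\Delta_0=F_0$ and $\Delta_i=F_i-F_{i-1}$. Then $F=\sum_i\Delta_i$, with $\|\Delta_i\|_\infty\le2A\,2^{-i}$ and $\|\Delta_i\|\le2A^{i+1}$. For an integer $T$, set $U_0=1$ and
$$U_j=\sum_{i_1+\dots+i_j\le T}\Delta_{i_1}\cdots\Delta_{i_j}.$$
The sum has at most $2^{T+j}$ terms, and $\sum_i2^{-i/2}<4$. Hence
$$\|U_j\|\le(4A)^j(2A)^T,\qquad\|F^j-U_j\|_\infty\le(8A)^j2^{-T/2}.$$

Let $\sum_{j\le q}c_j(y)t^j$ approximate $g(t,y)$ within $\epsilon$. It is bounded by $2\Lambda$ on $[-R,R]$. By (B2) and Cauchy's estimate, $\sum_j|c_j(y)|\le\Lambda C^{q+1}$. So with $T=\lceil C(q+\log(\Lambda/\epsilon))\rceil$, the function $\sum_jc_j(y_0)U_j$ is within $2\epsilon$ of $g(F,y_0)$ for each fixed $y_0$.

Glue these functions with a partition of unity in $y$ at scale $\epsilon/\Lambda$. This adds $\epsilon$ to the error and multiplies the norm by at most $C(\Lambda/\epsilon)^3$. ∎

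**Lemma A.3.** *If $n=2$ or $r$ is analytic, then $\mathrm{pred}$ and all its parameter derivatives are $A$-tame, with $A=A(r,B,n)$.*

*Proof.* We use four closure properties.

- A Lipschitz function of one or two coordinates is tame, by partitions of unity.
- An average of $A$-tame functions is $A$-tame.
- A product of two $A$-tame functions is tame, with a constant depending only on $A$. Indeed, both factors are bounded by $2A$, and we may multiply their approximations.
- If $F$ is tame and $\varphi$ is real analytic, then $\varphi(F)$ is tame, by (B1) and Lemma A.2.

Let $t^{(i)}$ be the preactivations of layer $i$, and let $\delta^{(i)}=\partial\,\mathrm{pred}/\partial t^{(i)}$. Then $\delta^{(n)}=1$ and
$$t^{(i+1)}_k=\frac1K\sum_l(KW^{(i+1)}_{kl})\,r(t^{(i)}_l),\qquad
\delta^{(i)}_k=r'(t^{(i)}_k)\,\frac1K\sum_l(KW^{(i+1)}_{lk})\,\delta^{(i+1)}_l .$$
Each sum has at most $K$ terms, so it is an average after padding with zeros. The parameter derivatives are $\delta^{(1)}_kx_l$ and $\delta^{(i)}_kr(t^{(i-1)}_l)$.

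The claim follows by induction along these recursions. When $n=2$, the functions $r$ and $r'$ are applied only to coordinates of $z$, so analyticity is not needed. ∎

**Proof of Theorems 1(a) and 2(a).** The $k$-th coordinate of the gradient on one example is
$$G_k(z)=\partial_1\ell(\mathrm{pred},y)\,\partial_{w_k}\mathrm{pred}.$$
Approximate the first factor within $3c\epsilon$ by Lemma A.2, with $q=\deg_{c\epsilon}([-R_n,R_n])$. Approximate the second within $c\epsilon/\Lambda$ by Lemma A.3. For small $c$, the product is within $\epsilon/2$ of $G_k$ and has norm at most $(\Lambda/\epsilon)^Ce^{Cq}$. By Lemma A.1, $G_k$ is within $\epsilon$ of a sum of $p(\Lambda/\epsilon)^Ce^{Cq}$ terms $\alpha\,\sigma(\langle v,z\rangle+b)$.

Assign one head to each term. Every coordinate of $z(w,x_j,y_j)$, and the constant 1, is a bilinear form in $(\mathbf h_i,\mathbf h_j)$. We can therefore arrange
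$$\langle\mathbf Q\mathbf h_i,\mathbf K\mathbf h_j\rangle=\langle v,z(w,x_j,y_j)\rangle+b,\qquad
\mathbf V\mathbf h_j=-\eta\alpha\tfrac{N+1}N\,\mathbb 1\{j\le N\}\,\mathbf e_{w_k}.$$
These heads make the required update in every token. Both $p$ and the number of parameters are polynomial in $K$ and $d$. ∎

**Proof of Theorem 4.** By Lemmas A.1 and A.3, polynomially many terms approximate $\mathrm{pred}$ within $c'\epsilon$, where $c'$ may depend on $\ell$.

In the first layer, use the heads above with the roles of $i$ and $j$ exchanged in the score, and with constant values. The summands then do not depend on $j$. This writes an approximation $\hat t_i$ of $\mathrm{pred}(w,x_i)$ into a spare coordinate of token $i$.

Add $\hat t\in[-R_n-1,R_n+1]$ to the coordinates of $z$. Now $\partial_1\ell(\hat t,y)$ is a Lipschitz function of two coordinates. Hence $\partial_1\ell(\hat t,y)\,\partial_{w_k}\mathrm{pred}$ is tame, and for small $c'$ it is within $\epsilon/2$ of $G_k$. The second layer approximates and averages it as in the previous proof. ∎

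## B. Lower Bounds

### B.1. Removing the Readout

We use the following theorem of Stromquist & Woodall (1985). Given $k$ non-atomic probability measures on $[0,1]$ and $\alpha\in[0,1]$, some union of at most $k$ intervals has measure $\alpha$ under each of them.

**Lemma B.1.** *Let $\mathcal X$ be compact and path connected. Let $\phi:\mathcal X\to\mathbb R^P$ and $G:\mathcal X\to\mathbb R$ be continuous, and let $N\ge2(P+2)^2$. Suppose that some function of $\sum_{j\le N}\phi(x_j)$ is within $\epsilon$ of $\frac1N\sum_{j\le N}G(x_j)$ on all of $\mathcal X^N$. Then $G$ is uniformly within $3\epsilon$ of an affine function of $\phi$.*

*Proof.* Let $\Phi=(\phi,G)$ and $\mathcal D=\{\Phi(x)-\Phi(x'):x,x'\in\mathcal X\}$.

We first show that for $v\in\mathcal D$ and $\alpha\in[0,1]$, the vector $\alpha v$ is a sum of $P+2$ elements of $\mathcal D$. Join the two points defining $v$ by a path $\pi$. Approximate $\Phi\circ\pi$ uniformly by a polygonal path $\Gamma$ with the same endpoints. Apply the Stromquist–Woodall theorem to Lebesgue measure and to the $P+1$ normalized densities $A+\Gamma_i'$, with $A$ large. This gives $P+2$ intervals, possibly degenerate, over which the increments of $\Gamma$ sum to $\alpha v$. Let the approximation error tend to zero, and pass to a subsequence along which the endpoints converge. This proves the claim.

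Suppose now that $(0,6\epsilon)\in\operatorname{conv}\mathcal D$. By Carathéodory's theorem, it is a convex combination of $P+2$ elements of $\mathcal D$. Multiply by $N/2$, and split each coefficient into its integer and fractional parts. Then $(0,3N\epsilon)$ is a sum of at most $N/2+(P+2)^2\le N$ elements of $\mathcal D$. Padding with zero differences gives two $N$-tuples with the same sum of $\phi$ whose averages of $G$ differ by $3\epsilon$. This contradicts the hypothesis.

So a hyperplane strictly separates $(0,6\epsilon)$ from the compact set $\operatorname{conv}\mathcal D$. Since $0\in\mathcal D$, we can normalize it to get $\langle\theta,u\rangle+s<6\epsilon$ for all $(u,s)\in\mathcal D$. Thus $G+\langle\theta,\phi\rangle$ has oscillation less than $6\epsilon$, and is within $3\epsilon$ of a constant. ∎

### B.2. A Correlation Bound

For $8m+1\le d$, let
$$\mathcal X_m=\{(1,\xi_1,\xi_1',\dots,\xi_m,\xi_m',0,\dots,0):\ \xi_b,\xi_b'\in\mathbb S^3\}\subset[-1,1]^d,$$
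with the uniform product measure. A *two-ridge function* is a continuous function of two linear forms in $x$.

**Lemma B.2.** *Let $F$ be a sum of $M$ two-ridge functions. Let $\chi:[-1,1]\to\mathbb C$ be continuous, with $|\chi|=1$ and $|\mathbb E\chi(\langle\xi_1,\xi_1'\rangle)|\le1/2$. Then*
$$\Big|\mathbb E\Big[F\prod_{b=1}^m\chi(\langle\xi_b,\xi_b'\rangle)\Big]\Big|\le\sqrt M\,(4/5)^m\,\|F\|_{L^2(\mathcal X_m)}.$$

The bound involves only the norm of the sum. The individual terms may be arbitrarily large.

*Proof.* The space $H_j$ of spherical harmonics of degree $j$ on $\mathbb S^3$ has dimension $(j+1)^2$. By the Funk–Hecke formula, the kernel $\chi(\langle\xi,\xi'\rangle)$ acts on $H_j$ as a scalar $\lambda_j$. We have $|\lambda_0|\le1/2$, and Parseval's identity gives $\sum_j|\lambda_j|^2(j+1)^2=1$. Therefore
$$\sum_j|\lambda_j|^2(j+1)\le|\lambda_0|^2+\tfrac12(1-|\lambda_0|^2)\le\tfrac58.\tag{2}$$

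For $\mathbf j\in\mathbb Z_{\ge0}^m$, let $H_{\mathbf j}=\bigotimes_bH_{j_b}$ and $\lambda_{\mathbf j}=\prod_b\lambda_{j_b}$. Let $F_{\mathbf j}$ be the matrix with entries $\mathbb E[F\,Y(\xi)Y'(\xi')]$, where $Y,Y'$ run over a real orthonormal basis of $H_{\mathbf j}$. The expectation in the lemma equals $\sum_{\mathbf j}\lambda_{\mathbf j}\operatorname{tr}F_{\mathbf j}$. Bessel's inequality gives $\sum_{\mathbf j}\|F_{\mathbf j}\|_{\rm HS}^2\le\|F\|_{L^2}^2$.

We next bound the rank of $F_{\mathbf j}$. A two-ridge function depends on $\xi_b$ only through its projection to some plane. It is therefore invariant under the group $O(2)$ acting on the orthogonal plane.

Write $(u,v)\in\mathbb R^2\times\mathbb R^2$ for the two components. An invariant homogeneous polynomial of degree $j$ has the form $\sum_i|v|^{2i}p_{j-2i}(u)$, with $p_k$ homogeneous of degree $k$. If it is harmonic, then $4(i+1)^2p_{j-2i-2}=-\Delta p_{j-2i}$, so it is determined by $p_j$. The invariant subspace of $H_j$ thus has dimension at most $j+1$.

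Projection onto $H_{\mathbf j}$ commutes with these $m$ groups. So the columns contributed by one two-ridge function lie in the tensor product of its invariant subspaces. This gives
$$\operatorname{rank}F_{\mathbf j}\le M\prod_b(j_b+1).$$
Now use $|\operatorname{tr}F_{\mathbf j}|\le(\operatorname{rank}F_{\mathbf j})^{1/2}\|F_{\mathbf j}\|_{\rm HS}$ and Cauchy–Schwarz:
$$\Big|\sum_{\mathbf j}\lambda_{\mathbf j}\operatorname{tr}F_{\mathbf j}\Big|\le\sqrt M\,\|F\|_{L^2}\Big(\sum_j|\lambda_j|^2(j+1)\Big)^{m/2}.$$
The lemma follows from (2), since $\sqrt{5/8}<4/5$. ∎

### B.3. The Hard Networks

Put $R=R_2$, and choose $t_*\in[-B,B]$ with $|r(t_*)|=R/B$. Let $\mathcal F$ be the set of functions
$$f(x)=\sum_{k\le7K/8}u_k\,r(\langle v_k,x\rangle),\qquad|u_k|\le B/K,\quad\|v_k\|_1\le B.$$
They take values in $[-R,R]$.

**Lemma B.3.** *There are a continuous $\Psi:[-1,1]\to[-R/16,R/16]$ and a number $\Omega>0$, depending only on $r$ and $B$, with the following properties.*

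1. *$|\mathbb Ee^{-i\zeta\Psi(\langle\xi_1,\xi_1'\rangle)}|\le1/2$ whenever $|\zeta|\ge\Omega$.*
2. *Let $S(x)=\frac1m\sum_b\Psi(\langle\xi_b,\xi_b'\rangle)$. If $|s|\le3R/4$, $0<\delta<1$ and $K\ge Cm\delta^{-3}$, then some $f\in\mathcal F$ is within $\delta$ of $s+S$ on $\mathcal X_m$.*

*Proof.* The function $r'$ is Lipschitz and not constant on $[-B,B]$. So $r''(b_0)$ exists and is nonzero for some $|b_0|<B$. Let $v$ be uniform on $\mathbb S^3$, and put $\Gamma(\tau)=\mathbb E\,r(b_0+\tau v_1)$. Then
$$\Gamma'(\tau)=\mathbb E[v_1r'(b_0+\tau v_1)]=\tau r''(b_0)/4+o(\tau).$$
Choose $a>0$ such that $|b_0|+4a\le B$ and $\Gamma'\ne0$ on $(0,2a]$. Define
$$\Psi(\langle\xi,\xi'\rangle)=\frac B{16}\Gamma(a\|\xi+\xi'\|_2)=\frac B{16}\,\mathbb E_v\,r(b_0+a\langle v,\xi+\xi'\rangle).$$
The variable $\|\xi+\xi'\|_2$ has a density, and $\Gamma$ is $C^1$ with nonzero derivative on $(0,2a]$. So $\Psi(\langle\xi,\xi'\rangle)$ has a density, and the Riemann–Lebesgue lemma gives property 1.

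For property 2, partition $\mathbb S^3$ into $C\delta^{-3}$ cells of diameter at most $c\delta$. Replace $\mathbb E_v$ by the corresponding quadrature. Since $x_1=1$, each node gives a neuron whose row has $\ell_1$ norm at most $|b_0|+4a$. Represent $s$ as a multiple of $r(t_*x_1)$.

This gives $K'\le1+Cm\delta^{-3}$ neurons, whose output coefficients have total absolute value at most $B/16+3B/4$. Split a neuron with coefficient $\alpha$ into $\lceil K|\alpha|/B\rceil$ equal copies. The result has at most $13K/16+K'$ neurons. This is at most $7K/8$ when the constant in the hypothesis is large enough. ∎

### B.4. From Heads to Polynomials

Call $g:[-R,R]\to\mathbb R$ a *profile with gain* $\kappa\ne0$ if, for every $f\in\mathcal F$, there are $w\in\mathcal W_B$, a label $y$ and an index $k$ such that
$$\partial_{w_k}\,\ell(\mathrm{pred}(w,x),y)=\kappa\,g(f(x))\qquad\text{for all }x\in[-1,1]^d\text{ with }x_1=1.$$

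**Proposition B.4.** *Let $g$ be a profile with gain $\kappa$ that is bounded by $\Lambda\ge2$ and is $\Lambda$-Lipschitz. Let $0<\epsilon\le1/2$. If a one-layer transformer with $M\ge1$ heads is $|\kappa|\epsilon$-accurate at some $N\ge2(Md+2)^2$, then*
$$\min\big\{\deg_{7\epsilon}(g;[-R/2,R/2]),\ d,\ K(\epsilon/\Lambda)^3\big\}\le C\log(M\Lambda/\epsilon).$$

*Proof.* Let $m=\lceil C_1\log(M\Lambda/\epsilon)\rceil$, with $C_1$ large. If $d<8m+1$ or $K<Cm(\Lambda/\epsilon)^3$, there is nothing to prove. Assume that neither holds.

**Step 1: reduction to two-ridge functions.** Fix $f\in\mathcal F$ and its associated $w,y$. Give every example the label $y$, fix the query, and let the $x_j$ range over $\mathcal X_m$. Since the first coordinate of $x_j$ is 1, the token $\mathbf h_j$ is linear in $x_j$. The score that the last token gives to token $j$ in head $\mu$ is therefore $\langle a_\mu,x_j\rangle$ for a fixed vector $a_\mu$.

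The last output token is thus a function of $\sum_j\phi(x_j)$, where
$$\phi(x)=\big(\sigma(\langle a_\mu,x\rangle)\,x\big)_{\mu\le M}\in\mathbb R^{Md}.$$
By Lemma B.1, $g\circ f$ is within $3\epsilon$ of a function
$$\theta_0+\sum_\mu\sigma(\langle a_\mu,x\rangle)\langle\theta_\mu,x\rangle.$$
This is a sum of $M+1$ two-ridge functions.

Let $J=[-3R/4,3R/4]$. Apply Lemma B.3 with $\delta=\epsilon/\Lambda$ at the points of a finite $\delta$-net of $J$. For every $s\in J$ we obtain a sum $F_s$ of $M+1$ two-ridge functions with
$$|F_s(x)-g(s+S(x))|\le5\epsilon\quad\text{on }\mathcal X_m.\tag{3}$$
The map $s\mapsto F_s$ is piecewise constant, and $|F_s|\le3\Lambda$.

**Step 2: an approximation with small high frequencies.** Define
$$\tilde g(t)=\mathbb E_x\big[\mathbb 1_J(t-S(x))\,F_{t-S(x)}(x)\big].$$
This function is bounded by $3\Lambda$ and supported in $[-R,R]$. For $|t|\le11R/16$ the indicator always equals 1, so (3) gives $|\tilde g(t)-g(t)|\le5\epsilon$.

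Substituting $s=t-S(x)$ shows that its Fourier transform is
$$h(\zeta)=\int\tilde g(t)e^{-i\zeta t}\,dt=\int_Je^{-i\zeta s}\,\mathbb E\big[F_se^{-i\zeta S}\big]\,ds.$$
We always have $|h|\le6R\Lambda$. For $|\zeta|\ge\Omega m$, Lemma B.2 applies with $\chi=e^{-i\zeta\Psi/m}$ and gives
$$|h(\zeta)|\le6R\Lambda\sqrt{M+1}\,(4/5)^m.\tag{4}$$

**Step 3: a polynomial.** Let $k_\tau$ be the triangular probability density on $[-\tau,\tau]$, where $\tau=\min\{\epsilon/\Lambda,R/8\}$. Its Fourier transform is nonnegative, and $\frac1{2\pi}\int\hat k_\tau=1/\tau$. On $[-R/2,R/2]$, the function
$$(\tilde g*k_\tau)(t)=\frac1{2\pi}\int h(\zeta)\hat k_\tau(\zeta)e^{i\zeta t}\,d\zeta$$
is within $6\epsilon$ of $g$.

Discard the frequencies $|\zeta|\ge\Omega m$. For the others, replace $e^{i\zeta t}$ by its Taylor polynomial of degree $q-1$, where $q=\lceil\max\{1,e\Omega R\}\,m\rceil$. The Taylor error is at most $(e\Omega mR/(2q))^q\le2^{-m}$. By (4), the two changes together cost at most
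$$\frac{6R\Lambda}\tau\Big(\sqrt{M+1}\,(4/5)^m+2^{-m}\Big).$$
This is at most $\epsilon$ when $C_1$ is large. Taking real parts gives a polynomial of degree at most $Cm$ within $7\epsilon$ of $g$. ∎

Only Step 1 involves the transformer, and it uses only the continuity of $\sigma$. For softmax, take $\sigma=\exp$: the numerator and denominator of each head are then functions of $\sum_j\phi(x_j)$. For Definition 2.1, one may instead use $\phi(x)=\sum_\mu\sigma(\langle a_\mu,x\rangle)\mathbf V_\mu\mathbf h(x)\in\mathbb R^D$. This proves Remark 3.3.

### B.5. Proofs of the Theorems

**Proof of Theorem 1(b).** Let the first $\lfloor7K/8\rfloor$ neurons compute $f$. Give the last neuron the row $t_*\mathbf e_1$, and set all remaining weights to zero. The derivative with respect to the last output weight is $r(t_*)\,\partial_1\ell(f(x),y)$.

So each $\partial_1\ell(\cdot,y)$ is a profile with gain $r(t_*)$. Apply Proposition B.4 with $\max\{1,|r(t_*)|^{-1}\}\,\epsilon$ in place of $\epsilon$, and take the supremum over $y$. ∎

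For $n\ge3$ we use a *constant channel*. Since $r^2$ is $C^1$ and not constant, there is $z_0\ne0$ with $r(z_0)r'(z_0)\ne0$. Put $\alpha=8z_0/r(z_0)$. Let $\mathcal A_i$ be the last $K/8$ neurons of hidden layer $i$.

Give the neurons of $\mathcal A_1$ the row $z_0\mathbf e_1$, and give every edge from $\mathcal A_i$ to $\mathcal A_{i+1}$ the weight $\alpha/K$. When $x_1=1$, all these neurons have preactivation $z_0$. In the next two proofs, unspecified weights are zero, and $B$ is large enough that the specified ones are allowed.

**Proof of Theorem 2(b).** In each layer $i=2,\dots,n-1$, take a second group $\mathcal A_i'$ of $K/8$ neurons, and set the weights as follows.

- Each neuron of $\mathcal A_2'$ has preactivation $f(x)$.
- The edges from $\mathcal A_i'$ to $\mathcal A_{i+1}'$, and from $\mathcal A_{n-1}'$ to the output, have weight $\alpha/K$.
- The edges from $\mathcal A_{n-1}$ to the output have weight $8(t_0-z_0)/(Kr(z_0))$.

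The prediction is then $\Phi(f(x))$, where
$$\Phi=T^{\circ(n-2)}+t_0-z_0,\qquad T(t)=z_0\,r(t)/r(z_0).$$
Differentiate with respect to an output weight of $\mathcal A_{n-1}$. This shows that $g_y=\partial_1\ell(\Phi(\cdot),y)$ is a profile with gain $r(z_0)$. Its sup norm and Lipschitz constant are at most $C\Lambda$.

The function $\Phi$ is analytic, with $\Phi(z_0)=t_0$ and $\Phi'(z_0)\ne0$. It therefore has a holomorphic local inverse $\Theta$ on a disc about $t_0$, real on the real axis. Shrink the disc so that $|\Theta-z_0|\le1$ on it. Let $I$ be the concentric real interval of half the radius. Take $B_0$ large enough that $|z_0|+1\le R/2$.

Suppose that a polynomial $P$ of degree $q$ is within $C\epsilon$ of $g_y$ on $[-R/2,R/2]$. Then $P\circ\Theta$ is within $C\epsilon$ of $\partial_1\ell(\cdot,y)$ on $I$. By (B2), it is bounded by $\Lambda C^{q+1}$ on the disc. By (B1), it is within $\epsilon$ on $I$ of a polynomial of degree at most $C(q+\log(\Lambda/\epsilon))$. Combining this with Proposition B.4 for $g_y$ gives (1). ∎

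**Proof of Theorem 3.** Sufficiency follows from Theorems 1(a) and 2(a) and (B1). For necessity, assume that one layer is efficient, and take $K=d=8\lceil\epsilon^{-4}\rceil$. Then both $d$ and $K\epsilon^3$ grow faster than $\log(1/\epsilon)$.

*The case $n=2$.* Inequality (1) forces $\deg_{C\epsilon}([-R/2,R/2])=O(\log(1/\epsilon))$. Since $R\to\infty$ as $B\to\infty$, (B3) shows that the loss is analytic.

*The activation when $n\ge3$.* Choose $t_1$ and $y$ with $t_1\ne0$ and $\partial_1\ell(t_1,y)\ne0$. Put $\alpha_1=8t_1/r(z_0)$, and connect $\mathcal A_{n-1}$ to the output with weights $\alpha_1/K$. The prediction is then $t_1$.

Let one neuron of layer 2 outside $\mathcal A_2$ have preactivation $f(x)$ and zero outgoing weights. Consider its edge to the output if $n=3$, or to a neuron of $\mathcal A_3$ if $n\ge4$. The derivative of the loss with respect to this edge is $\kappa\,r(f(x))$, where
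$$\kappa=\partial_1\ell(t_1,y)\cdot\begin{cases}1,&n=3,\\[2pt]\dfrac{\alpha_1r'(z_0)}K\Big(\dfrac{\alpha r'(z_0)}8\Big)^{n-4},&n\ge4.\end{cases}$$
So $r$ is a profile whose gain has absolute value at least a constant multiple of $1/K$.

By efficiency, accuracy $|\kappa|\epsilon$ takes only $\epsilon^{-O(1)}$ heads. Proposition B.4 then gives $\deg_{7\epsilon}(r;[-R/2,R/2])=O(\log(1/\epsilon))$ for every large $B$. By (B3), $r$ is analytic.

*The loss when $n\ge3$.* Theorem 2(b) now applies. Together with (B3), it shows that every real $t_0$ is the centre of a disc to which the functions $\partial_1\ell(\cdot,y)$ extend holomorphically with a common bound. The extensions agree on overlaps by the identity theorem. Finitely many such discs cover any compact interval, so the loss is analytic. ∎

## C. Classes of Loss Functions

Let $I$ be the interval in the lower bound. It is centred at $0$ and does not depend on the loss.

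**Proof of Corollary 4.1.** The functions $\partial_1\ell(\cdot,y)$ are 1-Lipschitz, so Jackson's theorem gives $\deg_\epsilon([-R_n,R_n])=O(1/\epsilon)$.

Near $0$ we have $\partial_1\ell(t,1)=(t+|t|)/2-1$. The best error in degree $q$ for $|t|$ on a symmetric interval is $\Theta(1/q)$ (Bernstein, 1914). Hence $\deg_\epsilon(I)\ge c/\epsilon$ for small $\epsilon$. Substitute both estimates into Theorem 1 or 2, with $\Lambda=2$. ∎

**Proof of Corollary 4.2.** The derivative $\partial_1\ell_\beta(t,y)=-y/(1+e^{\beta yt})$ is holomorphic and bounded by 1 on the strip $|\operatorname{Im}t|<\pi/(2\beta)$. By (B1), $\deg_\epsilon([-R_n,R_n])\le C\beta\log(C\beta/\epsilon)$. The upper bounds then give $a(\beta)\le C\beta$.

Conversely, suppose that the exponent $a$ is attained, and take $K=d=8\lceil\epsilon^{-4}\rceil$. For small $\epsilon$, inequality (1) gives $\deg_{C\epsilon}(I)\le C(a+1)\log(1/\epsilon)$. By (B3), the function $1/(1+e^{\beta t})$ is holomorphic in an ellipse centred at $0$ with semi-minor axis at least $c/(a+1)$. It has a pole at $i\pi/\beta$, so $a+1\ge c\beta/\pi$. ∎

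**Proof of Remark 4.3.** The proof of Proposition B.4 does not use the shape of the parameter set. In the larger set, we may multiply the output weights of $f\in\mathcal F$ by $\beta=K^{1/4}$. This makes $g(t)=-1/(1+e^{\beta t})$ a profile with gain $r(t_*)$, and we may take $\Lambda=\beta$ for large $K$.

A polynomial within $1/10$ of $g$ on $I$ is bounded by $1.1$ there, and it changes by more than $1/4$ between $-1/\beta$ and $1/\beta$. By Bernstein's inequality for derivatives, its degree is at least $c\beta$. With $\epsilon=1/70$, all three terms of the minimum in Proposition B.4 are therefore at least $cK^{1/4}$. Hence $\log M\ge cK^{1/4}$ for large $K$, after decreasing $c$. ∎
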